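# SHARP INVERSE MOMENT CONDITIONS FOR ALMOST SURE ESTIMATION OF THE DISPERSION OF THE $L_1$ MEDIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The plug in estimate of the asymptotic dispersion of the $L_1$ median is studied for distributions on $R^d$ which are not concentrated on a hyperplane. For $d\ge3$, a finite inverse moment of order $p\in[1,2)$ about the median gives the almost sure rate $o(n^{-(p-1)/2})$, provided the data are centred within $O(n^{-(d-p)/(2d-4)})$ of the sample median. Examples show that over this class the tolerance cannot be widened and no estimator has a better rate. For spherically symmetric planar distributions with a finite first inverse moment, a necessary and sufficient condition for strong consistency is found.

*Key words and phrases:* $L_1$ median, asymptotic dispersion, inverse moments, strong consistency, lower bound, random walk, maximal inequality.

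## 1. Introduction

Suppose that $X,X_1,X_2,\ldots$ are independent with a common distribution $F$ on $R^d$, $d\ge2$, which is not concentrated on a hyperplane. The $L_1$ median $\theta$ is the unique minimizer of $E(|X-\phi|-|X|)$ (Milasevic and Ducharme (1987)). The sample median $\theta_n$ is any measurable minimizer of

$$M_n(\phi)=\sum_{i=1}^n|X_i-\phi|. \tag{1.1}$$

When $E|X-\theta|^{-1}<\infty$, the limit law of $n^{1/2}(\theta_n-\theta)$ is $N(0,D)$ with $D=A^{-1}BA^{-1}$; see Niemiro (1992) and Romon (2022). The matrices $A$ and $B$ are defined in Section 2, and this moment condition is exactly what is needed for $A$ to exist. The plug in estimate $D_n(\phi_n)$ replaces $F$ by the empirical distribution and $\theta$ by an estimated centre $\phi_n$. Since $A$ has a singular kernel, the estimate is spoiled if $\phi_n$ falls too near an observation.

Bose and Chaudhuri (1993) avoided this difficulty by splitting the sample. Bose (1995) showed that $D_n(\phi_n)-D=O_P(n^{-1/2})$ for every $n^{1/2}$-consistent centre if $E|X-\theta|^{-2}<\infty$, and obtained the iterated logarithm rate under slightly stronger conditions. He suggested that without such conditions the estimate may have no good asymptotic behaviour, not even a slower rate.

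Möttönen, Nordhausen and Oja (2010) later proved convergence in probability for densities which are bounded and continuous near $\theta$. Godichon-Baggioni and Lu (2023) obtained almost sure rates for recursive estimates when $\sup_\phi E|X-\phi|^{-6}<\infty$. Dürre, Vogel and Tyler (2014) traded inverse moments against the accuracy of the centre, but only for the matrix $B$, whose kernel is bounded. We know of no strong consistency theorem for $D_n(\theta_n)$ which assumes less than two inverse moments.

We determine what happens below two. Let $1\le p<2$ and, for $d\ge3$, put

$$\beta=\beta(p,d)=\frac{d-p}{2(d-2)}\in(1/2,1]. \tag{1.2}$$

Our results are as follows.

(a) If $d\ge3$, $E|X-\theta|^{-p}<\infty$ and $\phi_n-\theta_n=O(n^{-\beta})$ a.s., then $D_n(\phi_n)-D=o(n^{-(p-1)/2})$ a.s. In particular, for $d\geq 3$, $D_n(\theta_n)$ is strongly consistent whenever $A$ exists. No density is assumed.

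(b) Even strong consistency can fail in (a) if $n^{-\beta}$ is multiplied by any sequence tending to infinity. For spherically symmetric $F$ for which $A$ exists, the moment of order $p$ is necessary for strong consistency at all the centres allowed in (a).

(c) For $d\ge2$, no estimator improves on the rate $o(n^{-(p-1)/2})$ for all $F$ with $E|X-\theta|^{-p}<\infty$.

(d) Let $d=2$, and let $F$ be spherically symmetric with a finite first inverse moment. Then $D_n(\theta_n)$ is strongly consistent if and only if $E[|X-\theta|^{-2}/\log(e+|X-\theta|^{-1})]<\infty$.

The dimension enters through a random walk. The median is near $X_j$ when the sum of the unit vectors from $X_j$ to the other observations is small. A walk of length $n$, started at distance $n^{1/2}$, visits a fixed ball with probability of order $n^{-(d-2)/2}$ if $d\ge3$ and $1/\log n$ if $d=2$ (compare Dvoretzky and Erdős (1951)). With fewer than two inverse moments, there may be polynomially many observations within distance $n^{-1/2}$ of $\theta$, arranged in an arbitrary way. Our main step is a maximal inequality which controls all their walks together.

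## 2. Results and discussion

For $x\ne0$ let $U(x)=x/|x|$ and $Q(x)=|x|^{-1}(I-U(x)U(x)^T)$, and let both vanish at $0$. We use the operator norm for matrices, so that $|Q(x)|=|x|^{-1}$ for $x\neq0$. Put

$$A=EQ(X-\theta),\qquad B=E[U(X-\theta)U(X-\theta)^T],$$

$$A_n(\phi)=\frac1n\sum_{i=1}^nQ(X_i-\phi),\qquad B_n(\phi)=\frac1n\sum_{i=1}^nU(X_i-\phi)U(X_i-\phi)^T. \tag{2.1}$$

Let $D_n(\phi)=A_n(\phi)^{-1}B_n(\phi)A_n(\phi)^{-1}$, with the value $0$ if $A_n(\phi)$ is singular.

ASSUMPTION A. $F$ is not concentrated on a hyperplane and $E|X-\theta|^{-1}<\infty$.

Under this assumption $A$, $B$ and $D$ are positive definite. For the planar case we need the function

$$\psi(r)=\frac{1}{r^{2}\log(e+1/r)},\qquad r>0.$$

THEOREM 2.1. *Let Assumption* A *hold.*

(a) *Let $d\ge3$, $1\le p<2$ and $E|X-\theta|^{-p}<\infty$. If $\phi_n-\theta_n=O(n^{-\beta(p,d)})$ a.s., then $D_n(\phi_n)-D=o(n^{-(p-1)/2})$ a.s.*

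(b) *Let $d=2$ and $E\psi(|X-\theta|)<\infty$. If $\phi_n-\theta_n=O(n^{-\beta})$ a.s. for some $\beta>1/2$, then $D_n(\phi_n)-D=o(n^{-\alpha})$ a.s. for every $\alpha<1/2$.*

We say that $D_n(\phi_n)$ *collapses* if its smallest eigenvalue has lower limit $0$ almost surely. It then converges to $D$ with probability zero. We write $F\ge\nu$ if $F-\nu$ is a nonnegative measure. In the next theorem $\nu$ is a measure which is spherically symmetric about $\theta$. When $F$ itself is spherically symmetric, one may take $\nu=F$.

THEOREM 2.2. (a) *Let $d\ge3$ and $1<p<2$. Suppose that Assumption* A *holds, $F\ge\nu$ and $\int|x-\theta|^{-p}d\nu=\infty$. Then there is an estimator with $|\phi_n-\theta_n|\le n^{-\beta(p,d)}$ for which $D_n(\phi_n)$ collapses.*

(b) *Let $d\ge3$, $1\le p<2$ and $0<\omega_n\to\infty$. There are a spherically symmetric density with $E|X-\theta|^{-p}<\infty$ and an estimator with $|\phi_n-\theta_n|\le\omega_nn^{-\beta(p,d)}$ for which $D_n(\phi_n)$ collapses.*

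(c) *Let $d=2$. Suppose that Assumption* A *holds, $F\ge\nu$ and $\int\psi(|x-\theta|)d\nu=\infty$. Then $D_n(\theta_n)$ collapses.*

The last theorem applies to all estimators of $D$.

THEOREM 2.3. *Let $d\ge2$, $1\le p<2$ and $0<\epsilon_n\to0$. For every sequence of estimators $T_n=T_n(X_1,\ldots,X_n)$ there is a compactly supported density with $E|X-\theta|^{-p}\le1$ under which*

$$\limsup_{n\to\infty}\ \epsilon_n^{-1}n^{(p-1)/2}|T_n-D|=\infty\qquad a.s.$$

The theorems are discussed in the Remarks which follow the proofs.

Until the proof of Theorem 2.3, Assumption A is in force and $\theta=0$. The letters $c,C$ denote positive constants which may change from line to line. We always write $N=4^k$, $k\ge1$, and $\sum_N$ is a sum over these values. Let $\mathcal F_n=\sigma(X_1,\ldots,X_n)$. We use the elementary inequalities

$$|U(y-x)-U(y)|\le\frac{2|x|}{|y|},\qquad |Q(y-x)-Q(y)|\le\frac{C|x|}{|y|^2}, \tag{2.2}$$

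where $y\ne0$, and where the second requires $|x|\le|y|/2$.

Let $b(x)$ and $\Sigma(x)$ be the mean and covariance matrix of $U(X-x)$. Since $F$ has no atom at its median, $b(0)=0$. By (2.2), $|b(x)|\le C|x|$ and $\Sigma(x)\to B$ as $x\to0$. Define

$$S_n(x)=\sum_{i=1}^nU(X_i-x).$$

If $x$ occurs $q\ge0$ times among $X_1,\ldots,X_n$, the subdifferential of $M_n$ at $x$ is the closed ball of radius $q$ about $-S_n(x)$.

Choose $a,\kappa>0$ with $E[Q(X)1\{|X|\ge a\}]\ge3\kappa I$. Next choose $0<r_0\le a/2$ so that $\Sigma(x)\ge B/2$ and $|Q(y-x)-Q(y)|\le\kappa$ whenever $|x|\le r_0$ and $|y|\ge a$. Almost surely the event

$$\Omega_n=\Big\{n^{-1}\sum_{i\le n}Q(X_i)1\{|X_i|\ge a\}\ge2\kappa I\Big\}$$

occurs for all large $n$. On $\Omega_n$, the function $M_m(x)-\kappa n|x|^2/2$ is convex on $\{|x|\le r_0\}$ for every $m\ge n$. Hence on $\Omega_n$, for $m\ge n$ and $|x|,|x'|<r_0$,

$$|S_m(x)-S_m(x')|\ge\kappa n|x-x'|. \tag{2.3}$$

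If in addition $|\theta_m|<r_0$ and $x$ occurs $q$ times among $X_1,\ldots,X_m$, then

$$|\theta_m-x|\le(|S_m(x)|-q)^+/(\kappa n). \tag{2.4}$$

On $\Omega_n$, convexity also gives

$$M_n(x)-M_n(0)\ge|x|\,(\kappa nr_0/2-|S_n(0)|),\qquad |x|\ge r_0. \tag{2.5}$$

Since $S_n(0)/n\to0$, we have almost surely, for large $n$, first $|\theta_n|<r_0$ and then $|\theta_n|\le|S_n(0)|/(\kappa n)$. Put

$$\delta_n=\frac{|S_n(0)|}{\kappa n}+n^{-1/2},\qquad J_n=\{j\le n:|X_j|\le\min(2\delta_n,r_0)\}.$$

By the law of the iterated logarithm, $\delta_n=O(n^{-1/2}(\log\log n)^{1/2})$ a.s.

LEMMA 2.1. *Let $(\xi_i,\eta_i)$ be i.i.d. in $R^\ell\times R^d$, with $|\xi_i|\le K$, $\mathrm{Cov}\,\xi_i\ge K^{-1}I$, $|\eta_i|\le2$ and $E\eta_i=0$. For $1\le m\le m'$, $t\ge1$, $z\ge0$ and $y\in R^\ell$,*

$$P\Big\{\Big|y+\sum_{i\le m}\xi_i\Big|\le t,\ \max_{n\le m'}\Big|\sum_{i\le n}\eta_i\Big|\ge z\Big\}\le C\min\{1,(t/\sqrt m)^\ell\}\,e^{-cz^2/m'},$$

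*where the constants depend only on $K,\ell,d$.*

PROOF. By Hoeffding's maximal inequality, applied to each coordinate, the second event has probability at most $Ce^{-cz^2/m'}$. It remains to obtain the factor $(t/\sqrt m)^\ell$ when $m\ge2$.

The concentration inequality of Esseen (1968) states that for every random vector $W$ in $R^\ell$,

$$\sup_yP\{|y+W|\le t\}\le C_\ell\, t^\ell\int_{|u|\le1/t}|Ee^{iu^TW}|\,du.$$

For $|u|\le1/K$ we have $|Ee^{iu^T\xi_1}|^2=E\cos u^T(\xi_1-\xi_2)\le e^{-c|u|^2}$. Applying the inequality with $\max(t,K)$ in place of $t$, we see that a sum of at least $m/3$ of the $\xi_i$ lies in a given ball of radius $t$ with probability at most $C(t/\sqrt m)^\ell$.

Now split the indices into odd and even. On the second event, the partial sums of the $\eta_i$ over one of the two classes reach $z/2$ in norm. For either class this has probability at most $Ce^{-cz^2/m'}$. Condition on that class and apply the concentration bound to the other. ∎

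For $2\le\ell\le d$ define

$$G_\ell(y)=\begin{cases}(1+|y|)^{2-\ell}&\text{if }\ell\ge3,\\ \log\big(1+N(1+|y|)^{-2}\big)&\text{if }\ell=2.\end{cases}$$

The next lemma is the maximal inequality. Its proof uses a nearly harmonic test function, as in Lamperti (1960).

LEMMA 2.2. *For $2\le\ell\le d$ and $\lambda>0$,*

$$P\Big\{\max_{N\le n\le4N}\sum_{j\in J_n}G_\ell(S_n(X_j))>\lambda\Big\}\le C\lambda^{-1}N^{2-\ell/2}\,Ee^{-cN|X|^2}.$$

PROOF. Let $\tau$ be the first $n\in[N,4N]$ at which the sum exceeds $\lambda$, and let $\tau=4N$ if there is none. By Markov's inequality it suffices to prove that, for $j\le4N$ and $|x|\le r_0$,

$$E\big[G_\ell(S_\tau(x))1\{j\in J_\tau\}\mid X_j=x\big]\le CN^{1-\ell/2}e^{-cN|x|^2}. \tag{2.6}$$

We work conditionally on $X_j=x$. Let $X_i'=X_i$ for $i\ne j$, and let $X_j'$ be a new independent observation. The $X_i'$ are i.i.d. with law $F$, and $\tau$ is a stopping time for their filtration. Let $\Pi$ consist of the first $\ell$ rows of $\Sigma(x)^{-1/2}$, and put

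$$\xi_i=\Pi U(X_i'-x),\qquad Y_n=\sum_{i\le n}\xi_i,\qquad \rho_n=1+|Y_n|.$$

The $\xi_i$ are bounded uniformly in $x$, have covariance $I$, and satisfy $|E\xi_i|\le C|x|$. Also $\rho_n\le C(1+|S_n(x)|)$.

Let $z=(\kappa N|x|/2-\kappa\sqrt N-2)^+$ and $\Gamma_n=\{\max_{m\le n}|\sum_{i\le m}U(X_i')|\ge z\}$. By the definition of $\delta_\tau$, the event $j\in J_\tau$ implies $\Gamma_\tau$. For $N\le m\le4N$ and $t\ge1$, Lemma 2.1 gives

$$P(\{\rho_m\le t\}\cap\Gamma_{4N})\le C\min\{1,(t/\sqrt N)^\ell\}e^{-cN|x|^2}.$$

Integrating against $qt^{-q-1}dt$ over $t\ge1$, we obtain for fixed $q>0$, $q\ne\ell$,

$$E[\rho_m^{-q};\Gamma_{4N}]\le CN^{-\min(q,\ell)/2}e^{-cN|x|^2}. \tag{2.7}$$

On $R^\ell$ define

$$g(y)=\begin{cases}(1+|y|^2)^{1-\ell/2}&\text{if }\ell\ge3,\\ \log(1+N+|y|^2)-\log(1+|y|^2)&\text{if }\ell=2.\end{cases}$$

Then $G_\ell(S_n(x))\le Cg(Y_n)$. The derivatives of $g$ of order $i=1,2,3$ are bounded by $C(1+|y|)^{2-\ell-i}$, uniformly in $N$. Moreover $\Delta g\ge-C(1+|y|)^{-\ell-2}$. Indeed, $\Delta g=-\ell(\ell-2)(1+|y|^2)^{-1-\ell/2}$ for $\ell\ge3$, while $\Delta\log(h+|y|^2)=4h(h+|y|^2)^{-2}$ in the plane. Taylor's formula therefore gives

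$$Eg(y+\xi_1)-g(y)\ge-C\{|x|(1+|y|)^{1-\ell}+(1+|y|)^{-\ell-1}\}.$$

It follows that

$$L_n=g(Y_n)+C\sum_{m=N}^{n-1}(|x|\rho_m^{1-\ell}+\rho_m^{-\ell-1}),\qquad N\le n\le4N,$$

is a nonnegative submartingale. The event $\Gamma_\tau$ is determined at time $\tau$ and is contained in $\Gamma_{4N}$. Hence by optional sampling,

$$E[g(Y_\tau);\Gamma_\tau]\le E[L_{4N};\Gamma_{4N}].$$

Now $g(Y_{4N})\le C\rho_{4N}^{2-\ell}$ if $\ell\ge3$, and $g(Y_{4N})\le C\sqrt N\rho_{4N}^{-1}$ if $\ell=2$. By (2.7), the right side is at most $CN^{1-\ell/2}(1+\sqrt N|x|)e^{-cN|x|^2}$. Decreasing $c$ gives (2.6). ∎

PROOF OF THEOREM 2.1. In case (b) we have $E|X|^{-p}<\infty$ for every $p\in(1,2)$, and we fix any such $p$. In both cases it is then enough to prove the rate $o(n^{-(p-1)/2})$. Let $V_n$ be the sum, and $V_n^*$ the maximum, of the numbers $(1+|S_n(X_j)|)^{-1}$, $j\in J_n$. Both are $0$ if $J_n$ is empty.

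*Step 1.* We show that

$$V_n=o(n^{-(p-1)/2}),\qquad V_n^*=o(n^{\beta-1})\qquad\text{a.s.} \tag{2.8}$$

Splitting the sums at $N=r^{-2}$ gives

$$\sum_NN^{p/2}e^{-cNr^2}\le Cr^{-p},\qquad\sum_N\frac N{\log N}e^{-cNr^2}\le C\psi(r). \tag{2.9}$$

In case (a), apply Lemma 2.2 with $3\le\ell\le d$ and $\lambda=\epsilon N^{2-(\ell+p)/2}$, where $\epsilon>0$ is arbitrary. By (2.9) and the Borel–Cantelli lemma,

$$\sum_{j\in J_n}(1+|S_n(X_j)|)^{2-\ell}=o(n^{2-(\ell+p)/2})\qquad\text{a.s.}$$

The choice $\ell=3$ gives the first half of (2.8). The choice $\ell=d$ gives the second, since $2-(d+p)/2=(d-2)(\beta-1)$.

In case (b), fix $0<\gamma<1/2$. For large $N$ and $|y|\le(4N)^\gamma$ we have $G_2(y)>c_\gamma\log N$. Thus Lemma 2.2 and (2.9) give $V_n^*\le n^{-\gamma}$ for large $n$, almost surely. For every $q\in(1,2)$, the size of $J_n$ is at most $(2\delta_n)^q\sum_{i\le n}|X_i|^{-q}$. It is therefore $O(n^\epsilon)$ a.s. for every $\epsilon>0$. Taking $\gamma$ near $1/2$ proves (2.8).

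*Step 2.* We bound the distance from $\theta_n$ to the observations. The statements in this step hold almost surely for large $n$. Since $\beta>1/2$, we have $|\theta_n|,|\phi_n|\le\delta_n<r_0/2$.

Suppose $\theta_n$ coincided with exactly $q\ge1$ observations. Their indices would lie in $J_n$, and $|S_n(\theta_n)|\le q$. This would give $V_n\ge q/(1+q)\ge1/2$, contrary to (2.8). So $\theta_n$ is not an observation, and $S_n(\theta_n)=0$.

Put $H_n=n^{-1}\sum_{i\le n}|X_i-\theta_n|^{-1}$. By (2.2),

$$|S_n(X_j)|=|S_n(X_j)-S_n(\theta_n)|\le2nH_n|X_j-\theta_n|.$$

Trivially $1\le nH_n|X_j-\theta_n|$. Adding these inequalities gives

$$\frac1{n|X_j-\theta_n|}\le\frac{3H_n}{1+|S_n(X_j)|},\qquad j\le n. \tag{2.10}$$

Sum (2.10) over $J_n$, and use $|X_j-\theta_n|\ge|X_j|/2$ for the other indices. The result is

$$H_n\le3V_nH_n+2n^{-1}\sum_{i\le n}|X_i|^{-1}.$$

As $V_n\to0$, the sequence $H_n$ is bounded. By (2.8) and (2.10), $n^\beta|X_j-\theta_n|\to\infty$ uniformly over $j\in J_n$. Hence $|X_j-\phi_n|\ge|X_j-\theta_n|/2$ for these $j$, and

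$$n^{-1}\sum_{j\in J_n}|Q(X_j-\phi_n)|\le CV_n. \tag{2.11}$$

*Step 3.* Using (2.11) on $J_n$ and (2.2) outside it, we get $|A_n(\phi_n)-A_n(0)|\le C(V_n+R_n)$, where

$$R_n=n^{-1}\sum_{j\le n}\min(|X_j|^{-1},\delta_n|X_j|^{-2}).$$

If $p=1$, then $R_n\to0$ a.s. by the strong law and dominated convergence, because $\delta_n\to0$.

Let $p>1$, and put $\Lambda_N=1+\max_{n\le4N}|S_n(0)|/(\kappa\sqrt N)$. Then $\delta_n\le\Lambda_NN^{-1/2}$ for $N\le n\le4N$. Doob's inequality gives $E(\Lambda_N\mid X_j)\le C$ for every $j$. Consequently

$$E\sum_NN^{(p-1)/2}\max_{N\le n\le4N}R_n\le CE\sum_N\min\Big(\frac{N^{(p-1)/2}}{|X|},\frac{N^{(p-2)/2}}{|X|^2}\Big)\le CE|X|^{-p}.$$

Thus $R_n=o(n^{-(p-1)/2})$ a.s. in every case.

The Marcinkiewicz–Zygmund strong law gives $A_n(0)-A=o(n^{-(p-1)/p})$ a.s. Hence $A_n(\phi_n)-A=o(n^{-(p-1)/2})$ a.s. Finally, as in Bose (1995), (2.2) and the law of the iterated logarithm give $B_n(\phi_n)-B=O(n^{-1/2}(\log\log n)^{1/2})$ a.s. Since $A$ is nonsingular, the theorem follows. ∎

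For Theorem 2.2 we must show that the median does come close to observations without meeting them. We use the second moment method.

LEMMA 2.3. *Let $F\ge\nu$, where $\nu$ is spherically symmetric about $0$, and let $\nu_k=\nu\{2^{-k-1}<|x|\le2^{-k}\}$. If $d\ge3$, let $1\le t_k\le\sqrt N$ for large $k$, and put $\pi_k=(t_k/\sqrt N)^{d-2}$. If $d=2$, put $t_k=1$ and $\pi_k=1/k$. Suppose that*

$$\sum_kN\nu_k\pi_k=\infty. \tag{2.12}$$

*Then for every $\epsilon>0$, almost surely for infinitely many $k$, there are $n\in(3N,4N]$ and $j\le n$ with*

$$0<|X_j-\theta_n|\le\epsilon t_k/N.$$

PROOF. We may assume $\kappa\epsilon\le1$. Fix $L\ge1$. Constants may depend on $\epsilon$ and $L$, and $k$ is large. Write $t=t_k$ and

$$K=\{y:1<|y|\le1+\kappa\epsilon t\}.$$

This set lies in $\{|y|\le2t\}$ and has volume at least $ct^d$.

*Step 1.* For $|x|\le N^{-1/2}$, let $W_m$ be a sum of $m$ independent copies of $U(X-x)$. We claim that

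$$P\{y+W_m\in K\}\le Ct^d(t^2+m+|y|^2)^{-d/2},\qquad0\le m\le4N, \tag{2.13}$$

$$P\{y+W_m\in K\}\ge ct^dN^{-d/2},\qquad N\le m\le4N,\quad|y|\le3L\sqrt N. \tag{2.14}$$

Inequality (2.13) is trivial for $m=0$. For $m\geq1$, note that $m|b(x)|\le C\sqrt m$, and take a large constant $C_1$. If $|y|\le C_1(t+\sqrt m)$, use Lemma 2.1 with $z=0$. Otherwise the event forces $|W_m-mb(x)|\ge|y|/2$. Lemma 2.1, with the centred steps as the $\eta_i$ and $m'=m$, bounds its probability by $C(t/\sqrt m)^de^{-c|y|^2/m}\le Ct^d|y|^{-d}$.

For (2.14), let $\sigma$ be the uniform law on the unit sphere. If $Y$ is uniform on a sphere of radius $r\ge2|x|$ about $0$, central projection from $x$ shows that $U(Y-x)$ has density at least $2^{1-d}$ with respect to $\sigma$. Since $\nu$ is a nonzero mixture of uniform laws on spheres, the law of $U(X-x)$ is at least $\lambda\sigma$ for a fixed $\lambda\in(0,1)$.

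We may therefore draw each step from $\sigma$ with probability $\lambda$, and from a residual law otherwise. Write $W_m=W'+W''$ for the sums of the two kinds of steps. As $\sigma$ has mean zero, $E|W''|^2\le m+m^2|b(x)|^2\le CN$. So with probability at least $1/2$, there are at least $\lambda N/2$ uniform steps and $|W''|\le C\sqrt N$.

The characteristic function of $\sigma$ is $O(|u|^{-(d-1)/2})$, so its fifth power is integrable. By the local limit theorem (Bhattacharya and Ranga Rao (1976), Theorem 19.1), the densities of the normalized sums of uniform steps converge uniformly to a nondegenerate normal density. On the event just described, the density of $W'$ given $W''$ and the types of the steps is thus at least $cN^{-d/2}$ on $K-y-W''$. This proves (2.14).

*Step 2.* Define the $\mathcal F_N$-measurable event

$$E_k=\Omega_N\cap\{|S_N(0)|\le L\sqrt N\}\cap\Big\{\sum_{i\le N}|X_i|^{-1}\le LN\Big\}.$$

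For large $k$ we have $P(E_k)\ge1-C_0/L$, where $C_0$ does not depend on $L$. On $E_k$, (2.2) gives $|S_N(x)|\le3L\sqrt N$ for $|x|\le N^{-1/2}$.

Let $w_k(x)=(d\nu/dF)(x)\,1\{2^{-k-1}<|x|\le2^{-k}\}$, so that $0\le w_k\le1$. Put

$$Z_k=\sum_{N<j\le2N}\ \sum_{3N<n\le4N}w_k(X_j)1\{S_n(X_j)\in K\},\qquad\mu=t^dN^{1-d/2}.$$

Given $\mathcal F_N$ and $X_j=x$, the vector $S_n(x)$ is distributed as $S_N(x)+W_{n-N-1}$. Hence by (2.14),

$$E(Z_k\mid\mathcal F_N)\ge c\mu N\nu_k\qquad\text{on }E_k. \tag{2.15}$$

For the second moment, consider pairs $(j,n)$ and $(j',n')$ with $n\le n'$. By (2.13),

$$\sum_{3N<n\le4N}P\{S_n(X_j)\in K\mid\mathcal F_{2N}\}\le C\mu.$$

Given $\mathcal F_n$, the expected number of $n'\in[n,4N]$ with $S_{n'}(X_{j'})\in K$ is at most

$$Ct^d\sum_{m=0}^N(t^2+m+|S_n(X_{j'})|^2)^{-d/2}. \tag{2.16}$$

This is at most $Ct^2$ if $d\ge3$, and at most $Ck$ if $d=2$. In both cases it is at most $C\mu/\pi_k$, and we use this bound when $j'=j$.

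Let $j'\ne j$. On $E_k\cap\{S_n(X_j)\in K\}$, (2.3) gives $2t+|S_n(X_{j'})|\ge\kappa N|X_j-X_{j'}|$. So (2.16) is at most

$$Ct^d(N|X_j-X_{j'}|)^{3/2-d}\sum_{m=0}^N(1+m)^{-3/4}\le C\mu(\sqrt N|X_j-X_{j'}|)^{3/2-d}.$$

If $|x|,|x'|>2^{-k-1}$, then $\sqrt N|x-x'|\ge|U(x)-U(x')|/2$. Under $w_k\,dF$ the direction is uniform, and $|u-u'|^{3/2-d}$ is $\sigma\times\sigma$-integrable because $d-3/2<d-1$. Integrating over $X_j$ and $X_{j'}$, and using $w_k^2\le w_k$, we get

$$E(Z_k^2\mid\mathcal F_N)\le C\mu^2\{N\nu_k/\pi_k+(N\nu_k)^2\}\qquad\text{on }E_k.$$

With (2.15) and the Cauchy–Schwarz inequality, this yields

$$P\{Z_k>0\mid\mathcal F_N\}\ge c\,q_k1_{E_k},\qquad q_k=\min(1,N\nu_k\pi_k).$$

*Step 3.* By (2.12), $\sum q_k=\infty$. For large $k_0$, Markov's inequality gives

$$P\Big\{\sum_{k=k_0}^mq_k1_{E_k^c}>\tfrac12\sum_{k=k_0}^mq_k\Big\}\le2C_0/L.$$

Letting $m\to\infty$, we see that $\sum q_k1_{E_k}=\infty$ with probability at least $1-2C_0/L$. Since $Z_k$ is $\mathcal F_{4N}$-measurable, Lévy's conditional Borel–Cantelli lemma shows that $Z_k>0$ infinitely often with at least this probability. The $Z_k$ do not depend on $L$, so the probability is one.

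If $Z_k>0$, some $j,n$ satisfy $w_k(X_j)>0$ and $S_n(X_j)\in K$. The measure $\nu$ has no atoms, so $w_k$ vanishes at the atoms of $F$. Almost surely, then, the value $X_j$ occurs only once in the sample. As $|S_n(X_j)|>1$, it does not minimize $M_n$. For large $k$, $\Omega_N$ occurs and $|\theta_n|<r_0$, so (2.4) gives $|\theta_n-X_j|\le\epsilon t/N$. ∎

PROOF OF THEOREM 2.2. The matrices $Q(x)$ are nonnegative definite, so

$$|A_n(\phi)|\ge(n|X_j-\phi|)^{-1}\qquad\text{if }j\le n\text{ and }X_j\ne\phi.$$

If $u$ is a leading unit eigenvector of $A_n(\phi)$, then $u^TD_n(\phi)u\le|A_n(\phi)|^{-2}$. It therefore suffices to show that $A_n$, evaluated at the centre in question, is almost surely unbounded.

In (c), the hypothesis is equivalent to $\sum N\nu_k/k=\infty$. For every $\epsilon>0$, Lemma 2.3 gives $|A_n(\theta_n)|\ge1/(4\epsilon)$ infinitely often. This proves (c).

In (a), take $r_n=n^{-\beta}$ and $t_k=N^{1-\beta}$. By (1.2), $N\pi_k=N^{p/2}$. Thus (2.12) is equivalent to $\int|x|^{-p}d\nu=\infty$.

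In (b), take $r_n=\omega_nn^{-\beta}$ and $t_k=\omega_k^*N^{1-\beta}$, where $\omega_k^*=\min(k,\inf_{n\ge N}\omega_n)$. Since $\omega_k^*\to\infty$, there are $\gamma_k\ge0$ with $\sum\gamma_k<\infty$ and $\sum\gamma_k\omega_k^*=\infty$. Let $F=\nu$ spread mass proportional to $\gamma_k2^{-kp}$ uniformly over $\{2^{-k-1}<|x|\le2^{-k}\}$. Its median is $0$ and $E|X|^{-p}<\infty$. Also $N\nu_k\pi_k=c\gamma_k(\omega_k^*)^{d-2}$, so (2.12) holds.

In both cases let $X_n^*$ be the observation nearest to $\theta_n$ among those different from it, with ties broken by index. Define

$$\phi_n=\begin{cases}X_n^*+n^{-1}(\theta_n-X_n^*)&\text{if }X_n^*\text{ exists and }|X_n^*-\theta_n|\le r_n,\\ \theta_n&\text{otherwise.}\end{cases}$$

Then $|\phi_n-\theta_n|\le r_n$. By Lemma 2.3 with $\epsilon=1/4$, the first case occurs almost surely along a subsequence on which $|X_n^*-\theta_n|\to0$. Along this subsequence, $|A_n(\phi_n)|\ge|X_n^*-\theta_n|^{-1}\to\infty$. ∎

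PROOF OF THEOREM 2.3. We index a family of distributions by a random binary sequence, as is usual in results on slow convergence (see Devroye (1983)). The $k$-th digit will move the median towards a small cluster of mass, by an amount which $n_k$ observations cannot detect.

*Step 1.* For integers $n_1<n_2<\cdots$ put

$$h_k=2^{-k}n_k^{-1/2},\qquad m_k=\frac{h_k^p}{4d\,k!},\qquad a_k=\frac{m_k}{h_k},\qquad m_0=1-\sum_{k\ge1}m_k.$$

Then $\sum_{l\ge k}h_l\le2h_k$, $\sum_{l>k}a_l\le a_k/k$ and $m_0\ge1-1/(4d)$. Since $p<2$, the $n_k$ can be chosen successively so large that

$$h_{k+1}\le h_k^2,\qquad h_k\Big(1+\sum_{l<k}h_l^{-2}\Big)\le\frac{a_k}k,\qquad\epsilon_{n_k}\le\frac{4^{-k}}{k!}. \tag{2.17}$$

Let $e_1$ be a unit vector, and let $\zeta$ be uniform on the unit ball about $5e_1$. For $s=(s_1,s_2,\ldots)$ with $s_l\in\{0,1\}$, put $\theta(s)=\sum_ls_lh_le_1$. For $k\ge1$, let $P_{k,s}$ be the law of

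$$\sum_{l<k}s_lh_le_1+h_k\zeta.$$

Its support is at distance at least $2h_k$ from $\theta(s)$.

Fix a spherically symmetric density $f$ which vanishes outside $\{2\le|x|\le3\}$ and has a smooth square root. Let $P_{0,s}$ have the density

$$f(x-\theta(s))\{1+v(s)^TU(x-\theta(s))\},$$

where

$$v(s)=-\frac d{m_0}\sum_{k\ge1}m_k\int U(x-\theta(s))\,dP_{k,s}(x).$$

This is a density because $|v(s)|\le1/2$ and $U$ is odd. Put $F_s=\sum_{k\ge0}m_kP_{k,s}$. Since $\int U(x-\theta(s))dP_{0,s}=v(s)/d$, the vector $U(X-\theta(s))$ has mean zero under $F_s$. So the median of $F_s$ is $\theta(s)$. Further, $F_s$ has a compactly supported density, and

$$E|X-\theta(s)|^{-p}\le2^{-p}\Big(1+\sum_{k\ge1}\frac1{4d\,k!}\Big)\le1.$$

*Step 2.* Write $A_s,B_s,D_s$ for the matrices of $F_s$. Since $Q$ and $UU^T$ are even, $P_{0,s}$ contributes fixed positive multiples of $I$ to $A_s$ and $B_s$. The eigenvalues of all three matrices thus lie in a fixed compact subinterval of $(0,\infty)$. On such matrices both the maps

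$$(A,B)\mapsto D=A^{-1}BA^{-1},\qquad(D,B)\mapsto A=D^{-1/2}(D^{1/2}BD^{1/2})^{1/2}D^{-1/2} \tag{2.18}$$

are Lipschitz.

Let $s$ and $s'$ agree in their first $k-1$ digits. Then $|\theta(s)-\theta(s')|\le2h_k$, and $P_{l,s}=P_{l,s'}$ for $1\le l\le k$. Consider the passage from $s$ to $s'$. By (2.2) and (2.17), the components $1\le l<k$ change $A$ by at most $Ch_k\sum_{l<k}h_l^{-2}\le Ca_k/k$. They change $B$ and $v$ by at most $Ch_k\sum_la_l\le Ch_k$. The components $l\ge k$ have total mass at most $2h_k$, and component $l$ contributes at most $a_l$ in norm to $A$. Hence

$$|v(s)-v(s')|+|B_s-B_{s'}|\le Ch_k\le Ca_k/k,\qquad|D_s-D_{s'}|\le Ca_k. \tag{2.19}$$

For $i=0,1$ let $s[k,i]=(s_1,\ldots,s_{k-1},i,0,0,\ldots)$. The $k$-th component contributes $(d-1)a_kE|\zeta-ie_1|^{-1}$ to the trace of $A_{s[k,i]}$. Since $|\zeta-e_1|<|\zeta|$, these two contributions differ by a fixed positive multiple of $a_k$. All the other components together account for a difference of $O(a_k/k)$. By (2.19) and the second map in (2.18), there is $c_0>0$ such that, for all large $k$ and all $s$,

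$$|D_{s[k,1]}-D_{s[k,0]}|\ge c_0a_k,\qquad|D_s-D_{s[k,s_k]}|\le Ca_{k+1}\le c_0a_k/4. \tag{2.20}$$

*Step 3.* Again let $s$ and $s'$ agree in their first $k-1$ digits. The square root of the density of $P_{0,s}$ has bounded support and is uniformly Lipschitz in $(\theta(s),v(s))$. The squared Hellinger distance is jointly convex. So by (2.17) and (2.19), its value for $F_s$ and $F_{s'}$ is at most

$$Ch_k^2+2\sum_{l>k}m_l\le Ch_k^2.$$

The laws of samples of size $n_k$ from $F_s$ and $F_{s'}$ are therefore within $Cn_k^{1/2}h_k=C2^{-k}$ in total variation.

Now let the digits be independent and fair, and given $s$ draw the observations from $F_s$. Let $\hat s_k$ be the value of $i$ for which $D_{s[k,i]}$ is nearer to $T_{n_k}$, taking $0$ in case of a tie. It is a function of $(s_1,\ldots,s_{k-1},X_1,\ldots,X_{n_k})$. Fix $k_0$ and put

$$q_k=P\{\hat s_l=s_l\text{ for all }k_0\le l\le k\}.$$

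Drawing the first $n_k$ observations from $F_{s[k,0]}$ instead changes their joint law with $s$ by at most $C2^{-k}$. It also makes $s_k$ independent of $(s_1,\ldots,s_{k-1},X_1,\ldots,X_{n_k})$. Hence $q_k\le q_{k-1}/2+C2^{-k}$ for $k>k_0$, and so $q_k\to0$.

As $k_0$ is arbitrary, almost surely $\hat s_k\ne s_k$ infinitely often. By Fubini's theorem there is a fixed $s$ for which this holds almost surely under $F_s$. For large $k$ with $\hat s_k\ne s_k$, (2.20) and (2.17) give

$$|T_{n_k}-D_s|\ge\frac{c_0a_k}4\ge c\,\frac{2^{-k}}{k!}\,n_k^{-(p-1)/2}\ge c\,2^k\epsilon_{n_k}n_k^{-(p-1)/2}.$$

This proves the theorem. ∎

*Remarks.* (a) Let $F$ be spherically symmetric and satisfy Assumption A. Theorems 2.1 and 2.2 then give exact criteria. For $d\ge3$ and $1\le p<2$, the plug in estimate is strongly consistent at every centre within $O(n^{-\beta(p,d)})$ of $\theta_n$ if and only if $E|X-\theta|^{-p}<\infty$. For $d=2$, either $D_n(\theta_n)$ converges almost surely at every rate $n^{-\alpha}$, $\alpha<1/2$, or it collapses, according as $E\psi(|X-\theta|)$ is finite or infinite.

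(b) This planar dichotomy confirms, for symmetric laws and polynomial almost sure rates, the suggestion of Bose (1995) that no slower rate is available. By Theorem 2.2(c), collapse also occurs for every bounded planar density which is bounded away from zero near $\theta$, such as the normal. For $d\ge3$ the suggestion does not hold for the sample median, since every exponent in $[0,1/2)$ is the optimal one for some moment class.

(c) Bose's theorem allows any centre which converges at the usual rates. In that generality the exponent $2$ cannot be lowered, even if only strong consistency is wanted. Indeed, Theorem 2.2(a) applies with $p$ arbitrarily near $2$, and its centres differ from $\theta_n$ by $o(n^{-1/2})$.

(d) The sample median is computed iteratively, and Theorem 2.1(a) supplies a stopping rule. By (2.4) and (2.5), its condition on $\phi_n$ holds if $|S_n(\phi_n)|=O(n^{1-\beta})$ a.s. In particular a bounded value of $|S_n(\phi_n)|$ always suffices. For $d=3$ and $p=1$ the tolerance is exactly of order $1/n$.

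(e) If $\theta$ were known, $D_n(\theta)$ would have the almost sure rate $o(n^{-(p-1)/p})$. Theorem 2.3 shows that for $1<p<2$, ignorance of $\theta$ costs a power of $n$, whatever estimator is used. For $p=1$ it shows that no rate can be attached to strong consistency under Assumption A alone.

(f) Necessity of the moment conditions has been proved only through a spherically symmetric minorant of $F$, and we do not claim it for every distribution. The centres in Theorem 2.2(a) and (b) are chosen to be unfavourable, and the densities in Theorem 2.3 are unbounded. Collapse takes place along a random subsequence, so it is compatible with convergence in probability.
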